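\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\def\m#1{\boldsymbol{#1}}
\def\norm#1{\left\|#1\right\|}
\def\bC{\mathbb{C}}
\def\cA{\mathcal{A}}\def\cD{\mathcal{D}}\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}\def\cL{\mathcal{L}}\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}

\begin{document}

\title{The Number of Coherent Sources Identifiable\\ with a Uniform Linear Array}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many Gaussian sources can be localized by an $N$-element uniform linear array when the sources form mutually uncorrelated groups of $g$ coherent paths. Spatial smoothing localizes fewer than $N$ sources, and the same limit applies to every method when the sources are uncorrelated. We show that the limit for coherent groups is quadratic in $N$, and we determine it for all $g\geq2$ up to an error $O(N^{4/3})$. For almost all directions and gains, the maximum number of identifiable sources is asymptotically $N^2/2$ for $g=2$ and $gN^2/(3g-1)$ for $3\leq g\leq N/3$. For $g=\alpha N$ with $1/3\leq\alpha\leq2/3$ it is $\alpha(2-3\alpha)N^2$. In particular, it remains about $N^2/3$ as the groups grow to a third of the array size. Above the limit the directions are ambiguous even if the noise variance is known. Below it, covariance fitting from $L$ snapshots has error $C/\sqrt{L}$ with high probability, where $C$ is problem dependent. The proofs use a projective symmetry of the differenced covariance matrix and a degeneration to a transversal problem. For groups of fixed size, a constant fraction of the limit is attained by ESPRIT.
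\end{abstract}

\section{Introduction}
Direction-of-arrival (DOA) estimation in a multipath environment is a classical problem of array signal processing. Each emitter reaches the array along several paths, and the signals on these paths are coherent. Coherence has been treated as an obstacle since the 1980s. It makes the source covariance matrix singular, and spatial smoothing (SS) restores the rank at the price of aperture \cite{shan,pillai}. This paper asks how many coherent sources the array can localize when all information in the data is used.

The output of an $N$-element uniform linear array (ULA) at $L$ snapshots is
\begin{equation}
\m{Y}=\m{A}\m{S}+\m{E},
\end{equation}
where $\m{S}$ contains the signals of $K$ sources and $\m{E}$ is noise. The columns of $\m{A}$ are steering vectors $\m{a}(z)=[1,z,\dots,z^{N-1}]^T$ with $z=e^{i2\pi f}$, and the frequency $f\in[0,1)$ determines the DOA. Suppose that the sources form $G$ mutually uncorrelated groups of $g$ coherent paths, so that $K=Gg$. The data covariance matrix is then
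\begin{equation}
\m{R}=\sum_{j=1}^G\m{b}_j\m{b}_j^H+\sigma^2\m{I},\qquad
\m{b}_j=\sum_{k=1}^g s_{jk}\,\m{a}(z_{jk}),\qquad z_{jk}=e^{i2\pi f_{jk}}, \label{eq:R}
\end{equation}
where the $s_{jk}$ are the complex path gains. For Gaussian signals and noise, $\m{R}$ determines the distribution of the data.

Yang \cite{yang23} proved that SS-ESPRIT is stable with finitely many snapshots exactly when it succeeds in the limiting case. For forward-backward SS (FBSS), this in turn happens exactly when the frequencies are identifiable. That notion of identifiability allows a competing model to have an arbitrary source covariance matrix, and it forces $K<N$. The groups enter \cite{yang23} through conditions such as $N\geq K+g$, under which a smoothed covariance matrix is nonsingular. We show that the order of the answer changes once the groups are made part of the model. Our main result reads as follows.

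\begin{theorem} (Informal) Let $K^*(N,g)$ be the largest $K=Gg$ such that, for almost all frequencies and gains, the frequencies and their grouping are determined by \eqref{eq:R}. As $N\to\infty$,
\begin{equation}
\frac{K^*(N,g)}{N^2}\longrightarrow
\begin{cases}
1/2, & g=2,\\
g/(3g-1), & g\geq3\text{ fixed},\\
1/3, & g\to\infty,\ g\leq N/3,\\
\alpha(2-3\alpha), & g/N\to\alpha\in[1/3,2/3].
\end{cases}
\end{equation}
Below the threshold the frequencies can be estimated with error $C/\sqrt L$, where $C$ is independent of $L$. Above it, no consistent estimator exists. \label{thm:informal}
\end{theorem}

For uncorrelated sources ($g=1$) the matrix $\m{R}$ is Toeplitz and the limit is $N-1$. Coherence therefore raises the number of identifiable sources from linear to quadratic. For example, our explicit bounds show that $64$ sensors identify $1948$ generic sources arriving in pairs, $1407$ arriving in triples, and $1260$ arriving in groups of twenty.

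The main step is to show that the Jacobian of \eqref{eq:R} has no unexpected rank deficiency, and we do this in two ways. For $g$ small compared with $N$, we remove the Toeplitz part of $\m{R}$ and use the invariance of the remaining model under M\"obius transformations of the $z_{jk}$. A deficiency would produce a small invariant subspace meeting every tangent space, and we show that there is none. For large $g$, we let all but three paths of each group fade out with gains chosen so that the symmetric and antisymmetric parts of the problem separate. Each part is then settled by Rado's transversal theorem. A theorem of Massarenti and Mella turns these local statements into global uniqueness.

\subsection{Relations to Prior Art}
The number of sources resolvable by SS, and the corresponding identifiability bounds, are studied in \cite{shan,pillai,bresler,wax,yang19}. Quantitative versions based on Hadamard products are given in \cite{yang23,horn,luo}. All of these concern $K<N$. For a single group, FBSS generically resolves about $2N/3$ paths, which is the endpoint $\alpha=2/3$ in Theorem \ref{thm:informal}. Zheng and Yang \cite{zheng} recently showed, in the deterministic model, that the group structure strictly lowers the Cram\'er--Rao bound while low rank alone does not. We determine its effect on identifiability in the stochastic model.

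More sources than sensors can be localized under other assumptions. Nested arrays \cite{pal} handle order $N^2$ sources if these are uncorrelated. Cumulant methods \cite{gonen} separate coherent groups if the signals are non-Gaussian. Spatial differencing \cite{liu} removes a Toeplitz component and then smooths in one dimension, so that the number of sources remains linear in $N$.

Two earlier works are closest to our problem. Koochakzadeh and Pal \cite{kooch} treated the covariance matrix of correlated sources as a two-dimensional harmonic retrieval problem, and we use this viewpoint in Section \ref{sec:esprit}. It assigns one harmonic to each correlated pair. For groups of size $g$ it is therefore limited to order $N^2/g$ sources, whereas the limit in Theorem \ref{thm:informal} stays above $N^2/3$ up to $g=N/3$. Domanov and De Lathauwer \cite{domanov} gave generic conditions for recovering sums of exponentials from their linear span. Here these read roughly $G+2g\leq N$. They give at most about $N^2/8$ sources, need both $G$ and $g$ of order $N$ to give a quadratic number, and do not apply when $G\geq N$. To our knowledge, the threshold for \eqref{eq:R} was not known for any fixed $g\geq2$ or for groups whose size and number both grow.

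Our first argument uses the stationarity method of Blomenhofer and Casarotti \cite{blom}, which they trace to \AA dlandsvik and Nenashev. Their theorem requires an irreducible representation, while ours is reducible, and it gives no information for groups of size comparable to $N$. The analysis of the invariant subspaces and the degeneration for large groups are the technical contributions of this paper.

\subsection{Notation}
Boldface letters denote vectors and matrices, and $\norm{\cdot}$ is the spectral norm. We write $n=N-1$ and $x_+=\max\{x,0\}$. The $N\times N$ reversal matrix is $\m{J}$. The first $p$ entries of $\m{a}(z)$ form $\m{a}_p(z)$, and a prime on a steering vector denotes the derivative in $z$. A dot denotes a first-order variation. A property is \emph{generic} if it holds outside a proper algebraic subset. The matched distance $\mathrm{md}$ between two lists of frequencies of equal length is the largest wrap-around error under the best matching. We often use that the vectors $\m{a}_p(z),\m{a}_p'(z)$ at $q$ distinct points are linearly independent when $2q\leq p$.

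\subsection{Organization}
Section \ref{sec:model} formulates the problem. Section \ref{sec:tangent} presents the results on tangent spaces, from which the thresholds are derived in Section \ref{sec:threshold}. Finitely many snapshots are considered in Section \ref{sec:stability}. The longer proofs are collected in the appendices.

\section{Coherent Groups and Identifiability} \label{sec:model}

\subsection{Assumptions}
We work under the following assumptions:
\begin{itemize}
\item[\textbf{A1:}] The noise samples are i.i.d.\ zero-mean complex Gaussian with unknown variance $\sigma^2\geq0$;
\item[\textbf{A2:}] The signal on path $k$ of group $j$ is $s_{jk}\neq0$ times a waveform common to the group. The samples of the $G$ waveforms are i.i.d.\ standard complex Gaussian, and the $g\geq2$ frequencies of a group are distinct;
\item[\textbf{A3:}] The waveforms are independent of the noise.
\end{itemize}
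The snapshots are then i.i.d.\ Gaussian with covariance \eqref{eq:R}.

\begin{definition} The parameters $(\m{f},\m{s})$ are \emph{identifiable} if every model with at most $G$ groups of at most $g$ paths, and any noise variance, that yields the same $\m{R}$ has the same $G$ sets of frequencies. They are \emph{ambiguous} if they lie on a curve of models with the same $\m{R}$ and $\sigma^2$ along which the set of all frequencies changes. We denote by $G^*$ the largest $G$ for which almost every $(\m{f},\m{s})$ is identifiable (zero if there is none), and put $K^*=gG^*$.
\end{definition}

\subsection{The Parameter Count}
The Hermitian $N\times N$ matrices of rank at most $G$ form a set of real dimension
\begin{equation}
h(G)=N^2-(N-G)_+^2 .
\end{equation}
The dimension available per group is therefore
\begin{equation}
\eta(G)=\frac{h(G)}{G}=\begin{cases}2N-G,&G\leq N,\\ N^2/G,&G\geq N.\end{cases}
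\end{equation}
A group has $3g-1$ real parameters, since a common phase is immaterial. For $g=2$, the change $(s_1,s_2)\mapsto(\rho s_1,s_2/\rho)$ with $\rho>0$ alters $\m{R}$ only by a Toeplitz matrix. All such changes together occupy at most $2N-1$ dimensions. We thus define
\begin{equation}
d=\begin{cases}4,&g=2,\\ 3g-1,&g\geq3,\end{cases}\qquad
\overline G(d)=\begin{cases}N^2/d,&d\leq N,\\ (2N-d)_+,&d\geq N.\end{cases}
\end{equation}
The function $\overline G$ inverts $\eta$. We will show that $G^*$ is close to $\overline G(d)$.

\subsection{Complex Parametrization}
For $|z|=1$ we have $\m{J}\overline{\m{a}(z)}=z^{-n}\m{a}(z)$. Describe a group by $\theta=(z_k,s_k,t_k)_{k=1}^g$ with $t_k=\overline{s_k}z_k^{-n}$. Then
\begin{equation}
\m{R}\m{J}=\sum_{j=1}^G\m{X}(\theta_j)+\sigma^2\m{J},\qquad
\m{X}(\theta)=\m{b}\tilde{\m{b}}^T,\quad \m{b}=\sum_k s_k\m{a}(z_k),\quad\tilde{\m{b}}=\sum_k t_k\m{a}(z_k).
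\end{equation}
We now let $\theta$ range over $\bC^{3g}$, with distinct $z_k$ and nonzero $s_k,t_k$. The physical parameters form a totally real analytic submanifold of real dimension $3g$, on which a nonzero polynomial vanishes only on a null set. A generic property of $(\theta_1,\dots,\theta_G)$ therefore holds for almost every $(\m{f},\m{s})$.

The variations of $\m{X}(\theta)$ form the tangent space
\begin{equation}
\cT(\theta)=\mathrm{span}\left\{\m{a}(z_k)\tilde{\m{b}}^T,\ \ \m{b}\,\m{a}(z_k)^T,\ \ s_k\m{a}'(z_k)\tilde{\m{b}}^T+t_k\m{b}\,\m{a}'(z_k)^T\right\}_{k=1}^g. \label{eq:T}
\end{equation}
The first two families span the \emph{gain subspace} $\cA(\theta)$. Clearly $\dim\cT(\theta)\leq3g-1$ and $\dim\cA(\theta)\leq 2g-1$.

Define the difference operator $\cD:\bC^{N\times N}\to\bC^{n\times n}$ by $(\cD\m{X})_{pq}=X_{p+1,q}-X_{p,q+1}$. It annihilates $\m{T}\m{J}$ for every Toeplitz matrix $\m{T}$, and
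\begin{equation}
\m{\xi}(\theta):=\cD\m{X}(\theta)=\sum_{k\neq l}c_{kl}\,\m{a}_n(z_k)\m{a}_n(z_l)^T,\qquad c_{kl}=s_kt_l(z_k-z_l). \label{eq:xi}
\end{equation}
If $2g\leq n$, then $\dot{\m{\xi}}=\m{0}$ holds exactly when all $\dot z_k=0$ and $\dot s_k/s_k+\dot t_l/t_l=0$ for all $k\neq l$. The solutions form a space of dimension two for $g=2$ and one for $g\geq3$. Hence, at every $\theta$,
\begin{equation}
\dim\cD\cT(\theta)=d,\qquad\dim\cD\cA(\theta)=d-g. \label{eq:dims}
\end{equation}

\section{Independence of Tangent Spaces} \label{sec:tangent}
Subspaces are called independent if their sum is direct. We first recall two known results.

\subsection{The Theorems of Massarenti--Mella and Rado}
The following is \cite[Theorem 1.5]{mm}, applied in the linear span of $\cX$.

\begin{theorem} Let $\cX$ be an irreducible algebraic cone in a complex vector space. Suppose that its Gauss map, which sends the line through a smooth point to the tangent space at that point, is generically finite. If the tangent spaces at $G+1$ generic points are independent, then a generic sum of $G$ points of $\cX$ has, up to order, only one representation as such a sum. \label{thm:mm}
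\end{theorem}

The next theorem is from \cite{rado}.

\begin{theorem} Let $B_1,\dots,B_p$ be subsets of a finite-dimensional vector space. There exist linearly independent vectors $\m{v}_j\in B_j$, $j=1,\dots,p$, if and only if, for every $q$, the union of any $q$ of the sets spans a space of dimension at least $q$. \label{thm:rado}
\end{theorem}

\subsection{Groups with Few Paths}
\begin{proposition} If $1\leq G\leq n^2/d-9g+2$, then $\cD\cT(\theta_1),\dots,\cD\cT(\theta_G)$ are independent for generic $\theta_1,\dots,\theta_G$. \label{prop:few}
\end{proposition}
\begin{proof} See Appendix \ref{app:few}.
\end{proof}

These spaces have dimension $d$ and lie in a space of dimension $n^2$, so the bound is sharp up to $9g$ groups. This loss is negligible when $g=o(N)$.

\subsection{Groups with Many Paths}
\begin{proposition} Let $g\geq3$ and $2\leq G\leq\lfloor n/6\rfloor^2$. The following statements hold for generic $\theta_1,\dots,\theta_G$:
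\begin{enumerate}
\item If $3g+4\leq\eta(G)$, then $\cT(\theta_1)+\dots+\cT(\theta_G)$ has dimension $G(3g-1)$ modulo $\m{J}$;
\item If $2g+6\leq\eta(G)$, then $\cA(\theta_1)+\dots+\cA(\theta_G)$ has dimension $G(2g-1)$.
\end{enumerate} \label{prop:many}
\end{proposition}
\begin{proof} See Appendix \ref{app:many}.
\end{proof}

The first conclusion is impossible if $3g-1>\eta(G)$, so its condition is sharp up to two paths per group.

\section{Identifiability Thresholds} \label{sec:threshold}
The first theorem locates the threshold in the number of groups.

\begin{theorem} Under Assumptions A1--A3, the following statements hold for every $g\geq2$:
\begin{enumerate}
\item If $G\leq n^2/d-9g$, then almost every $(\m{f},\m{s})$ is identifiable. This remains true if $\sigma^2\m{I}$ is replaced by an arbitrary unknown Toeplitz noise covariance matrix;
\item If $G\geq n^2/d+18g+2N/g$, then almost every $(\m{f},\m{s})$ is ambiguous.
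\end{enumerate} \label{thm:few}
\end{theorem}

The second locates it in the number of paths.

\begin{theorem} Under Assumptions A1--A3, let $g\geq8$ and $G+1\leq\lfloor n/6\rfloor^2$. The following statements hold:
\begin{enumerate}
\item If $3g+4\leq\eta(G+1)$, then almost every $(\m{f},\m{s})$ is identifiable;
\item If $3g-1>\eta(G)$, then almost every $(\m{f},\m{s})$ is ambiguous, for this and every larger number of groups.
\end{enumerate} \label{thm:many}
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:few} and \ref{thm:many}] See Appendix \ref{app:unique} for the first statements and Appendix \ref{app:converse} for the second.
\end{proof}

For $N=64$ and $g=20$, for instance, Theorem \ref{thm:many} gives identifiability for $G\leq63$ and ambiguity for $G\geq70$. Together the two theorems cover all group sizes and yield the limits in Theorem \ref{thm:informal}.

\begin{corollary} Uniformly in $g\geq2$,
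\begin{equation}
K^*(N,g)=g\,\overline G(d)+O\left(N+\min\{g^2,\,N^2/g\}\right)=g\,\overline G(d)+O(N^{4/3}).
\end{equation} \label{cor:capacity}
\end{corollary}
\begin{proof} Both $K^*$ and $g\overline G(d)$ are at most $N^2$ (see Lemma \ref{lem:amb}), so we may assume that $N$ is large. If $g\leq N^{2/3}$, then $d\leq N$, and Theorem \ref{thm:few} gives an error $O(N+g^2)$.

If $g>N^{2/3}$, then $g\geq8$ and $\overline G(d)+2\leq\lfloor n/6\rfloor^2$. Theorem \ref{thm:many} gives $\overline G(d+5)-2\leq G^*\leq\overline G(d)$. Since $\overline G(d)-\overline G(d+5)\leq5\max\{1,N^2/d^2\}$, the error is $O(N+N^2/g)$ for $g\leq N$. For $g>N$, both $G^*$ and $\overline G(d)$ vanish.
\end{proof}

\begin{remark} For fixed $g$, the number of groups at the threshold is of order $N^2$. The signal part of $\m{R}$ then has full rank, and there is no noise subspace. For $g>N/3$ there are fewer than $N$ groups, and the threshold is $G+3g\approx2N$.
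\end{remark}

\section{Stability with Finitely Many Snapshots} \label{sec:stability}
Let $\widehat{\m{R}}=\frac1L\m{Y}\m{Y}^H$. By standard Gaussian concentration \cite[Ch.~6]{wain}, there is an absolute constant $C$ such that, for $u>0$ and $L\geq N+u$,
\begin{equation}
\|\widehat{\m{R}}-\m{R}\|\leq C\norm{\m{R}}\sqrt{(N+u)/L} \label{eq:conc}
\end{equation}
with probability at least $1-2e^{-u}$.

\subsection{Covariance Fitting}
Consider the models with $G$ groups of $g$ paths and any noise variance. Let $\widehat{\m{f}}$ be the frequencies of such a model whose covariance matrix $\m{R}'$ satisfies $\|\m{R}'-\widehat{\m{R}}\|\leq2\|\m{R}-\widehat{\m{R}}\|$. Every model that minimizes the fitting error within a factor of two has this property.

\begin{theorem} Assume the conditions of the first statement of Theorem \ref{thm:few} or of Theorem \ref{thm:many}. For almost every $(\m{f},\m{s})$ there is a constant $C_0$, independent of $\sigma^2$, $L$ and $u$, such that for $L\geq N+u$,
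\begin{equation}
\mathrm{md}(\widehat{\m{f}},\m{f})\leq C_0\norm{\m{R}}\sqrt{(N+u)/L}
\end{equation}
with probability at least $1-2e^{-u}$. \label{thm:stable}
\end{theorem}
\begin{proof} See Appendix \ref{app:stable}.
\end{proof}

Ambiguous parameters produce identically distributed data, so no estimator is consistent on them. The equivalence between identifiability and stability found in \cite{yang23} for $K<N$ therefore persists generically up to the quadratic threshold, apart from the transition windows in Theorems \ref{thm:few} and \ref{thm:many}. We do not bound $C_0$ in terms of $N$, and the fitting problem is nonconvex.

\subsection{ESPRIT for Groups of Fixed Size} \label{sec:esprit}
We add a simple constructive result. By \eqref{eq:xi}, the matrix $\m{D}=\cD(\m{R}\m{J})$ is a sum of $Q=Gg(g-1)$ two-dimensional harmonics, to which two-dimensional smoothing \cite{hua} applies. Let $M=\lfloor n/2\rfloor$, and let $\m{V}_p$ have the $Q$ columns $\m{a}_p(z_{jk})\otimes\m{a}_p(z_{jl})$, $k\neq l$. Define $\m{H}$ by $H_{\m{p},\m{q}}=D_{\m{p}+\m{q}}$ for $\m{p}\in\{0,\dots,M\}^2$ and $\m{q}\in\{0,\dots,M-1\}^2$. Then
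\begin{equation}
\m{H}=\m{V}_{M+1}\,\mathrm{diag}(c_{jkl})\,\m{V}_M^T .
\end{equation}
Form $\widehat{\m{H}}$ from $\widehat{\m{R}}$ in the same way, and let $\widehat{\m{U}}$ contain its $Q$ leading left singular vectors. Let $\widehat{\m{U}}_0$ and $\widehat{\m{U}}_1$ consist of the rows indexed by $\{0,\dots,M-1\}^2$ and by its shift by $(1,0)$. The estimates $\widehat{\m{f}}$ are the arguments of the eigenvalues of $\widehat{\m{U}}_0^\dag\widehat{\m{U}}_1$ divided by $2\pi$. They are compared with the list $\m{f}^{(g-1)}$ in which each true frequency appears $g-1$ times.

\begin{theorem} Suppose that the complete graph on $M$ vertices contains $G$ edge-disjoint cliques of size $g$. Then $\m{V}_M$ has full column rank for almost every $\m{f}$. Whenever it does,
\begin{equation}
\mathrm{md}\big(\widehat{\m{f}},\m{f}^{(g-1)}\big)\leq\frac{200\,Q\kappa^5}{\gamma N}\,\|\widehat{\m{R}}-\m{R}\|, \label{eq:esprit}
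\end{equation}
where $\kappa=\norm{\m{V}_{M+1}}/\sigma_{\min}(\m{V}_M)$ and $\gamma=\min_{j,\,k\neq l}|s_{jk}s_{jl}(z_{jk}-z_{jl})|$. \label{thm:esprit}
\end{theorem}
\begin{proof} See Appendix \ref{app:esprit}.
\end{proof}

For $g=2$ the hypothesis is $K\leq M(M-1)$, which is asymptotically half of $K^*$. For any fixed $g$, Wilson's theorem on block designs \cite{wilson} provides the cliques when $K\leq(1-o(1))N^2/(4(g-1))$. The gap to $K^*$ thus grows linearly with $g$.

\section{Conclusion}
We determined, for every group size, the number of coherent Gaussian sources that a ULA identifies generically, up to an error $O(N^{4/3})$. It is quadratic in the number of sensors and is at least about $N^2/3$ for all groups of two to $N/3$ paths. Two questions remain open: whether this limit can be approached in polynomial time, and how the number of snapshots needed near the limit grows with $N$.

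\appendix

\subsection{Proof of Proposition \ref{prop:few}} \label{app:few}
The hypothesis and $d\geq2g$ give $n^2\geq2g(9g-1)$. Hence $n>4g$, and \eqref{eq:dims} applies. Write $\cS(\theta)=\cD\cT(\theta)$.

\emph{Step 1: Symmetry.} Let $m=n-1$. Identify $\m{a}_n(z)\m{a}_n(w)^T$ with the polynomial $(x-z)^m(y-w)^m$, which defines a linear isomorphism. The group $\mathrm{SL}_2(\bC)$ acts on both factors as on binary forms of degree $m$. An element $\tau$ sends $(x-z)^m$ to $\lambda(z)^m(x-\tau z)^m$, where $z\mapsto\tau z$ is a M\"obius map and $\tau z-\tau w=(z-w)/(\lambda(z)\lambda(w))$. By \eqref{eq:xi},
\[
\tau\cdot\m{\xi}\big((z_k,s_k,t_k)_k\big)=\m{\xi}\big((\tau z_k,\ \lambda(z_k)^ns_k,\ \lambda(z_k)^nt_k)_k\big).
\]
The family of spaces $\cS(\theta)$ is therefore equivariant.

By the Clebsch--Gordan formula, $\bC^{n\times n}=\cV_0\oplus\dots\oplus\cV_m$, where $\cV_e$ is irreducible of dimension $2e+1$. The summands are pairwise nonisomorphic, so every invariant subspace is a sum of some of them. Up to an isomorphism, the projection onto $\cV_e$ is the transvectant \cite[Ch.~5]{olver}
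\[
\pi_e:\ (x-z)^m(y-w)^m\longmapsto(z-w)^{m-e}(x-z)^e(x-w)^e .
\]
With $\phi_k=x-z_k$, we obtain
\begin{equation}
\pi_e\m{\xi}=\sum_{k<l}u_{kl}(z_k-z_l)^{n-e}(\phi_k\phi_l)^e,\qquad u_{kl}=s_kt_l+(-1)^{n-e}s_lt_k. \label{eq:pie}
\end{equation}
Call $\cV_e$ \emph{large} if $e\geq3g-2$.

\emph{Step 2: One large component determines half of a variation.}
\begin{lemma} Let $\cV_e$ be large and $\theta$ generic. If $\pi_e\dot{\m{\xi}}=0$, then all $\dot z_k$ and all $\dot u_{kl}$ vanish. \label{lem:proj}
\end{lemma}
\begin{proof} We use the following fact. If a space of polynomials has dimension at most $e-1$, then for all but finitely many $z$ no nonzero member is divisible by $(x-z)^{e-1}$. Indeed, such a $z$ is a root of the Wronskian of a basis, which is a nonzero polynomial.

The variation of the $(k,l)$ term of \eqref{eq:pie} is $(\phi_k\phi_l)^{e-1}p_{kl}$, where
\[
p_{kl}=\alpha_{kl}\phi_k\phi_l-e\,u_{kl}(z_k-z_l)^{n-e}(\dot z_k\phi_l+\dot z_l\phi_k)
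\]
and $\alpha_{kl}$ is the variation of $u_{kl}(z_k-z_l)^{n-e}$.

The sum of the terms with $k,l\geq2$ is linear in $3(g-1)$ variations. It therefore lies in a space of dimension at most $3(g-1)\leq e-1$, and this space does not depend on $z_1$. All other terms are divisible by $\phi_1^{e-1}$. For generic $z_1$ the two parts must then vanish separately, which gives $\sum_{l\geq2}\phi_l^{e-1}p_{1l}=0$.

Fix $l\geq2$. The other terms of this sum lie in the space $\sum_{l'\neq1,l}\phi_{l'}^{e-1}\cdot\{\text{polynomials of degree}\leq2\}$. This space has dimension at most $3(g-2)$ and does not depend on $z_l$. The same fact gives $p_{1l}=0$.

The polynomials $\phi_1\phi_l,\phi_1,\phi_l$ are linearly independent and $u_{1l}\neq0$. Hence $\dot z_1=\dot z_l=\alpha_{1l}=0$, and so $\dot u_{1l}=0$. The index $1$ can be replaced by any other.
\end{proof}

Let $\cW$ be an invariant subspace, and let $a=\dim(\cS(\theta)\cap\cW)$ for generic $\theta$. We claim that
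\begin{equation}
a>0\quad\Longrightarrow\quad\frac{\dim\cW}{a}\geq\frac{n^2-12g^2}{d}. \label{eq:stable}
\end{equation}
There are three cases.
\begin{enumerate}
\item $\cW$ omits two large components of opposite parity. Lemma \ref{lem:proj} shows that the variations of $z_k$ and of both $s_kt_l+s_lt_k$ and $s_kt_l-s_lt_k$ vanish. Hence $a=0$.
\item $\cW$ omits some large components, all of the same parity. Then $\cS(\theta)\cap\cW$ lies in $\cD\cA(\theta)$ and is annihilated by $\dot u_{12},\dots,\dot u_{1g}$. These $g-1$ functionals are independent on $\cD\cA(\theta)$, as is seen by varying $t_2,\dots,t_g$. By \eqref{eq:dims}, $a\leq d-2g+1\leq3d/8$.

On the other hand, $\cW$ contains all large components of the other parity. The components of one parity have total dimension at least $n(n-1)/2$, of which at most $9g^2/2$ comes from those that are not large. Thus $\dim\cW/a\geq\left(\frac43n(n-1)-12g^2\right)/d$, and \eqref{eq:stable} follows since $n\geq4$.
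\item $\cW$ contains all large components. Then $\dim\cW\geq n^2-(3g-2)^2$ and $a\leq d$.
\end{enumerate}

\emph{Step 3: Stationarity.} This step adapts \cite[Lemma 3.2]{blom}. Let $a_k$ be the generic dimension of
\[
\cI(\theta;\theta_1,\dots,\theta_k)=\cS(\theta)\cap\big(\cS(\theta_1)+\dots+\cS(\theta_k)\big),
\]
so that $0=a_0\leq a_1\leq\dots\leq d$. Suppose that the proposition fails. Then $a_{G-1}>0$, and there is a $k\leq G+d-2$ with $a_k=a_{k+1}=:a>0$.

For generic arguments, $\cI(\theta;\theta_1,\dots,\theta_k)$ and $\cI(\theta;\theta_2,\dots,\theta_{k+1})$ are contained in $\cI(\theta;\theta_1,\dots,\theta_{k+1})$ and have the same dimension as it. They are therefore equal. Replacing the $\theta_j$ one at a time shows that this space depends only on $\theta$, and we call it $\cI(\theta)$.

Let $\cW$ be the span of the spaces $\cI(\theta)$ for generic $\theta$. It is invariant by Step 1. It is spanned by finitely many of them, so it lies in every generic sum of $k$ spaces $\cS(\theta_j)$. It follows that $\cS(\theta)\cap\cW=\cI(\theta)$.

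Moreover, $\cS(\theta_1),\dots,\cS(\theta_k)$ are independent modulo $\cW$. To see this, note that $\cW+\sum_{l\neq j}\cS(\theta_l)$ lies in the sum obtained by replacing $\theta_j$ with a new generic point. That sum meets $\cS(\theta_j)$ in $\cI(\theta_j)\subset\cW$. Consequently,
\[
\dim\cW+k(d-a)=\dim\sum_{j=1}^k\cS(\theta_j)\leq kd,
\]
that is, $\dim\cW\leq ka$. By \eqref{eq:stable} and $d\geq2g$, we get $k\geq n^2/d-6g$. Hence $G\geq k-d+2\geq n^2/d-9g+3$, which contradicts the hypothesis.

\subsection{Proof of Proposition \ref{prop:many}} \label{app:many}
It suffices to exhibit one choice of parameters with the stated dimension. Write $\m{u}\vee\m{v}=\m{u}\m{v}^T+\m{v}\m{u}^T$ and $\m{u}\wedge\m{v}=\m{u}\m{v}^T-\m{v}\m{u}^T$.

\emph{Step 1: Cores.} A \emph{core} is a group of three paths with $t_k=s_k$, so that $\tilde{\m{b}}=\m{b}$. By \eqref{eq:T} and \eqref{eq:dims}, its tangent space is $\cH^+\oplus\cH^-$, where
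\[
\cH^+=\mathrm{span}\{\m{b}\vee\m{a}(z_k),\ \m{b}\vee\m{a}'(z_k)\}_{k=1}^3,\qquad\cH^-=\mathrm{span}\{\m{b}\wedge\m{a}(z_k)\}_{k=1}^3
\]
have dimensions $6$ and $2$. We show that the tangent spaces of $G$ generic cores, together with $\bC\m{J}$, are independent.

Let $q=\lfloor n/6\rfloor$, and take three disjoint sets of $q$ points, each indexed by $\mathbb{Z}_q$. The $q^2\geq G$ triples with indices $(p,p',p+p')$ have no pair of points in common. The $6q$ vectors $\m{a}_n(z),\m{a}_n'(z)$ at these points are linearly independent. By \eqref{eq:xi}, the image under $\cD$ of the tangent space of a triple involves only products of vectors attached to two different points of that triple. These images are therefore independent, and each has dimension $8$. Since $\cD\m{J}=\m{0}$, the claim holds for this choice and hence generically. From now on we fix generic cores, with vectors $\m{b}_1,\dots,\m{b}_G$.

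\emph{Step 2: Degeneration.} Add to each core $g-3$ paths with $(s_k,t_k)=(\epsilon,\pm\epsilon)$, using the plus sign $\lceil(g-3)/2\rceil$ times. In \eqref{eq:T}, divide the third vector of each added path by $\epsilon$ and let $\epsilon\to0$. The limiting vectors of group $j$ span the same space as $\cH_j^+\oplus\cH_j^-$ together with the following vectors, for each added path $k$:
\begin{itemize}
\item $\m{b}_j\vee\m{a}(z_{jk})$ and $\m{b}_j\wedge\m{a}(z_{jk})$;
\item $\m{b}_j\vee\m{a}'(z_{jk})$ if the sign is plus, and $\m{b}_j\wedge\m{a}'(z_{jk})$ if it is minus.
\end{itemize}
The rank can only drop in the limit. It thus suffices to show that these $3G(g-3)$ vectors are linearly independent modulo $\m{J}$ and all the $\cH_j^\pm$.

This question splits into one for symmetric and one for antisymmetric matrices. Each group contributes $m_+$ vectors to the former and $m_-$ to the latter, where $m_\pm\leq(3g-8)/2$. For the second statement of the proposition we omit the vectors containing $\m{a}'(z_{jk})$, so that $m_\pm=g-3$. Under the respective hypothesis we have, in both cases,
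\begin{equation}
Gm_\pm\leq h(G)/2-6G. \label{eq:mpm}
\end{equation}

\emph{Step 3: Simple points.} Let $\cL_j^+=\m{b}_j\vee\bC^N$ and $\cL_j^-=\m{b}_j\wedge\bC^N$. The generic vectors $\m{b}_j$ span a space of dimension $G'=\min\{G,N\}\geq2$, and so
\[
\dim\sum_j\cL_j^\pm=\frac{h(G)\pm G'}{2}.
\]
For $\Omega\subset\{1,\dots,G\}$, let $r^+(\Omega)$ be the dimension of $\sum_{j\in\Omega}\cL_j^+$ modulo $\bC\m{J}+\sum_{j=1}^G\cH_j^+$. Let $r^-(\Omega)$ be the dimension of $\sum_{j\in\Omega}\cL_j^-$ modulo $\sum_{j=1}^G\cH_j^-$. For the full index set, these are at least $(h(G)+G')/2-6G-1$ and $(h(G)-G')/2-2G$, respectively. Both are at least $Gm_\pm$ by \eqref{eq:mpm}.

The functions $r^\pm$ are submodular and vanish on the empty set. Since the cores are generic, they depend only on $|\Omega|$. They are therefore concave in $|\Omega|$, which gives $r^\pm(\Omega)\geq|\Omega|\,m_\pm$ for all $\Omega$.

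The set $\{\m{b}_j\vee\m{a}(z):z\in\bC\}$ spans $\cL_j^+$. Apply Theorem \ref{thm:rado} in the quotient space to $m_+$ copies of this set for each $j$. We obtain $m_+$ points per group such that all the vectors $\m{b}_j\vee\m{a}(z)$ are independent in the quotient. The same holds for $\wedge$ with $m_-$ points.

\emph{Step 4: Double points.} We convert the points of Step 3 into the required pattern, one group at a time. Fix $j$. Consider the linear functionals $\ell$ on the symmetric quotient space that annihilate the vectors currently chosen for all other groups. The polynomials $z\mapsto\ell(\m{b}_j\vee\m{a}(z))$ form a space of dimension at least $m_+$.

In a nonzero space of polynomials, vanishing at a generic point is one linear condition. If the dimension is at least two, vanishing to second order at a generic point gives two independent conditions, because the ratio of two independent polynomials is not constant. Imposing such conditions successively, we may replace the $m_+$ vectors of group $j$ by the $m_+$ symmetric vectors of Step 2 at generic points, and independence is preserved.

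After all groups have been treated, the symmetric vectors of Step 2 are independent for generic $(z_{jk})$. The same argument applies to the antisymmetric vectors, and two generic conditions can be met simultaneously. The first statement follows, since $8+3(g-3)=3g-1$. For the second statement, the gain directions of a core span five dimensions, and $5+2(g-3)=2g-1$.

\subsection{Proof of Identifiability in Theorems \ref{thm:few} and \ref{thm:many}} \label{app:unique}
For Theorem \ref{thm:few}, let $\Pi=\cD$. For Theorem \ref{thm:many}, let $\Pi$ be the quotient map by $\bC\m{J}$. In both cases $\Pi$ removes the noise from $\m{R}\m{J}$. Let $\cX$ be the closure of $\{\Pi\m{X}(\theta)\}$. It is an irreducible cone with generic tangent space $\Pi\cT(\theta)$, and it contains the images of all groups with at most $g$ paths. By Proposition \ref{prop:few} or \ref{prop:many}, its tangent spaces at $G+1$ generic points are independent.

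We verify two further properties:
\begin{itemize}
\item[(a)] If $\theta,\theta'$ are generic and $\Pi\cT(\theta)=\Pi\cT(\theta')$, then $\Pi\m{X}(\theta)$ and $\Pi\m{X}(\theta')$ are proportional.
\item[(b)] If $\theta$ is generic and a group $\theta'$ of at most $g$ paths satisfies $\Pi\m{X}(\theta')=\Pi\m{X}(\theta)$, then the two groups have the same points $z_k$.
\end{itemize}

\emph{The case $\Pi=\cD$.} Here $n>4g$, so the vectors $\m{a}_n(z),\m{a}_n'(z)$ at all points of $\theta$ and $\theta'$ are linearly independent. Comparing coefficients in \eqref{eq:xi} proves (b).

For (a), the relation $\m{\xi}(\theta')\in\cD\cT(\theta)$ shows that the two groups have the same points, which we label in the same order. The derivative of $\m{\xi}(\theta')$ with respect to $z_k$ also lies in $\cD\cT(\theta)$. Compare the coefficients of $\m{a}_n'(z_k)\m{a}_n(z_l)^T$ and $\m{a}_n(z_l)\m{a}_n'(z_k)^T$. This gives a scalar $\mu_k$ with $c'_{kl}=\mu_kc_{kl}$ and $c'_{lk}=\mu_kc_{lk}$ for all $l\neq k$. Hence all $\mu_k$ are equal, which proves (a).

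\emph{The case of the quotient by $\m{J}$.} Elements of the tangent spaces have rank at most two, and $\m{J}$ has rank $N>4$. Two such elements that agree modulo $\m{J}$ are therefore equal.

In (a) we thus have $\m{a}(z'_k)\tilde{\m{b}}'^T\in\cT(\theta)$ for every $k$. A rank-one matrix of the form $\m{u}\tilde{\m{b}}^T+\m{b}\m{v}^T$ has its left factor parallel to $\m{b}$ or its right factor parallel to $\tilde{\m{b}}$. Some $\m{a}(z'_k)$ is not parallel to $\m{b}$, so $\tilde{\m{b}}'$ is parallel to $\tilde{\m{b}}$. In the same way $\m{b}'$ is parallel to $\m{b}$.

In (b), both $\m{b}$ and $\tilde{\m{b}}$ lie in the span of the $\m{a}(z'_k)$. The polynomial $P(z)=\prod_k(z-z'_k)$ then satisfies
\[
\sum_ks_kz_k^pP(z_k)=\sum_kt_kz_k^pP(z_k)=0,\qquad p=0,\dots,N-g-1.
\]
Since $3g\leq2N$, this system in the $g$ unknowns $P(z_k)$ has full column rank generically. To see this, take $s$ and $t$ supported on complementary sets of at most $\lceil g/2\rceil\leq N-g$ indices. Hence $P(z_k)=0$ for all $k$, which proves (b).

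\emph{Conclusion.} By (a), Theorem \ref{thm:mm} applies. Let $\cY$ be the closure of the set of sums of $G$ points of $\cX$. Outside a proper algebraic subset of $\cY$, every point has a unique representation as such a sum. For generic $\theta_1,\dots,\theta_G$, and hence for almost every $(\m{f},\m{s})$, the point $\Pi(\m{R}\m{J})=\sum_j\Pi\m{X}(\theta_j)$ is outside this subset.

A competing model gives another representation of the same point, after padding with zeros if necessary. Its summands are therefore the $\Pi\m{X}(\theta_j)$, and (b) identifies their frequencies.

\subsection{Proof of Ambiguity in Theorems \ref{thm:few} and \ref{thm:many}} \label{app:converse}
Let $\rho(G)$ be the generic dimension of $\cA(\theta_1)+\dots+\cA(\theta_G)$.

\begin{lemma} If $G_1g+\rho(G_1)>h(G_1)$, then almost every $(\m{f},\m{s})$ with at least $G_1$ groups is ambiguous. \label{lem:amb}
\end{lemma}
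\begin{proof} Fix $\sigma^2$ and all but $G_1$ groups. The real analytic map $(\m{f},\m{s})\mapsto\sum_{j\leq G_1}\m{b}_j\m{b}_j^H$ has Jacobian rank at most $h(G_1)$. After multiplication by $\m{J}$, its derivatives with respect to the real and imaginary parts of the gains span $\sum_j\cA(\theta_j)$ over $\bC$. The gain block of the Jacobian therefore has rank at least $\rho(G_1)$ almost everywhere.

If every vector in the kernel had $\dot{\m{f}}=\m{0}$, the total rank would be at least $G_1g+\rho(G_1)$. So some kernel vector has $\dot{\m{f}}\neq\m{0}$. Almost everywhere the rank is locally constant and all frequencies are distinct. The constant rank theorem then gives the required curve.
\end{proof}

For Theorem \ref{thm:few}, let $G_0=\lfloor n^2/d-9g\rfloor_+\leq G$. Proposition \ref{prop:few} and \eqref{eq:dims} give $\rho(G)\geq G_0(d-g)\geq(n^2/d-9g-1)(d-g)$. Using $d-g\leq2g-1$, we obtain
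\[
Gg+\rho(G)\geq n^2+18g^2+2N-(9g+1)(2g-1)>N^2\geq h(G),
\]
and Lemma \ref{lem:amb} applies.

For Theorem \ref{thm:many}, let $G_1\leq G$ be the least positive integer with $3g-1>\eta(G_1)$. If $G_1=1$, then $\rho(1)=2\min\{g,N\}-1$, and $g+\rho(1)>2N-1=h(1)$.

Suppose that $G_1\geq2$. The function $\eta$ decreases by at most one between consecutive integers, so $\eta(G_1)\geq3g-2\geq2g+6$. The second statement of Proposition \ref{prop:many} gives $\rho(G_1)=G_1(2g-1)$. Hence $G_1g+\rho(G_1)=G_1(3g-1)>h(G_1)$, and Lemma \ref{lem:amb} applies again.

\subsection{Proof of Theorem \ref{thm:stable}} \label{app:stable}
We use the notation of Appendix \ref{app:unique}. For generic parameters, $\m{y}=\Pi(\m{R}\m{J})$ is a smooth point of $\cY$, and the map $(\theta_j)\mapsto\sum_j\Pi\m{X}(\theta_j)$ is a submersion onto $\cY$ at the true parameters. It thus has a holomorphic, hence locally Lipschitz, right inverse through the true parameters on a neighborhood of $\m{y}$ in $\cY$. We shrink the neighborhood so that uniqueness of the representation and property (b) hold throughout it.

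The fitted model gives a point $\m{y}'=\Pi(\m{R}'\m{J})\in\cY$. If $\m{y}'$ is in the neighborhood, its frequencies are those given by the right inverse. Then $\mathrm{md}(\widehat{\m{f}},\m{f})\leq C_1\norm{\m{y}'-\m{y}}$ for a constant $C_1$. Otherwise $\norm{\m{y}'-\m{y}}$ is bounded below, and the same inequality holds with a larger $C_1$ because $\mathrm{md}\leq1/2$.

The point $\m{y}$, and hence $C_1$, does not depend on $\sigma^2$. Finally, $\norm{\m{R}'-\m{R}}\leq3\|\widehat{\m{R}}-\m{R}\|$, and \eqref{eq:conc} completes the proof.

\subsection{Proof of Theorem \ref{thm:esprit}} \label{app:esprit}
Label the vertices of the graph by the $M$th roots of unity, and give group $j$ the labels of the $j$th clique. The $Q$ ordered pairs $(z_{jk},z_{jl})$ are then distinct, so the columns of $\m{V}_M$ are orthogonal. Some maximal minor of $\m{V}_M$ is therefore a nonzero polynomial in $(z_{jk})$. This proves the first claim.

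The matrix $\widehat{\m{H}}-\m{H}$ is a submatrix of the matrix with entries $(\widehat{\m{D}}-\m{D})_{\m{p}+\m{q}}$, $\m{p},\m{q}\in\mathbb{Z}_n^2$. The singular values of the latter are the moduli of the two-dimensional discrete Fourier transform of $\widehat{\m{D}}-\m{D}$. Hence
\[
\|\widehat{\m{H}}-\m{H}\|\leq n\|\widehat{\m{D}}-\m{D}\|\leq2n\|\widehat{\m{R}}-\m{R}\|.
\]
Since $\norm{\m{V}_{M+1}}\geq M+1\geq N/2$, we also have $\sigma_Q(\m{H})\geq\gamma N^2/(4\kappa^2)$.

Let $\m{U}$ be an orthonormal basis of the range of $\m{H}$. From $\|(\m{I}-\widehat{\m{U}}\widehat{\m{U}}^H)\m{H}\|\leq2\|\widehat{\m{H}}-\m{H}\|$ we get
\[
\|(\m{I}-\widehat{\m{U}}\widehat{\m{U}}^H)\m{U}\|\leq\epsilon:=\frac{16\kappa^2}{\gamma N}\|\widehat{\m{R}}-\m{R}\|.
\]
After a unitary change of basis, which does not affect the estimates, $\|\widehat{\m{U}}-\m{U}\|\leq\sqrt2\,\epsilon$. We may assume that $\epsilon\leq1/(3\kappa)$, since \eqref{eq:esprit} is trivial otherwise.

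Write $\m{U}=\m{V}_{M+1}\m{B}$. Then $\m{B}$ has condition number at most $\kappa$, and $\sigma_Q(\m{U}_0)\geq1/\kappa$. Moreover, $\m{U}_1=\m{U}_0\m{\Phi}$ with $\m{\Phi}=\m{B}^{-1}\m{Z}\m{B}$, where the diagonal matrix $\m{Z}$ lists each $z_{jk}$ exactly $g-1$ times. It follows that $\sigma_Q(\widehat{\m{U}}_0)\geq1/(2\kappa)$ and
\[
\|\widehat{\m{U}}_0^\dag\widehat{\m{U}}_1-\m{\Phi}\|=\big\|\widehat{\m{U}}_0^\dag\big[(\widehat{\m{U}}_1-\m{U}_1)-(\widehat{\m{U}}_0-\m{U}_0)\m{\Phi}\big]\big\|\leq6\kappa^2\epsilon .
\]
By the Bauer--Fike theorem and continuity of eigenvalues, each connected component of the union of the discs of radius $6\kappa^3\epsilon$ about the entries of $\m{Z}$ contains equally many true and estimated eigenvalues. They can therefore be matched within distance $12Q\kappa^3\epsilon$. The same bound holds for the frequencies, which gives \eqref{eq:esprit}.

\end{document}
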